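\documentclass[aps,pre,twocolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Simplifying the Convergence Proof of the Wang-Landau Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Bhatt showed that the Wang-Landau algorithm, run with a fixed
modification factor and uncorrelated records, drives its sampling
distribution into an explicit ball around the uniform one. We give a
shorter proof, which follows only the normalization constant: outside
the ball, this constant shrinks faster on average than the pigeonhole
principle allows in the long run. The hypotheses and the radius are
unchanged, the entrance time is shown to have an exponential tail, and
the original drift inequality is a corollary.
\end{abstract}

\maketitle

The Wang-Landau (WL) algorithm~\cite{WangLandau} estimates a density of
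states by penalizing each macroscopic state by a factor $f$ whenever it
is visited. Zhou and Bhatt~\cite{ZhouBhatt} explained why this works.
They introduced a logarithmic measure $\mu$ of the uniformity of the
sampling distribution, proved that $\mu$ drifts upward outside a certain
ball, and argued from the evolution of an ensemble that every simulation
enters the ball. Their method was later applied to a varying
$f$~\cite{ZhouSu} and to continuous spectra~\cite{Bringoltz}. Correlated
sampling has required much longer arguments. Jacob and
Ryder~\cite{JacobRyder} showed that a flat histogram is reached in finite
time, while Fort {\em et al.}~\cite{Fort} and Dai and Liu~\cite{DaiLiu}
treated $f\to1$ by stochastic approximation. Similar sampling rules have
recently been studied with independent exponential
clocks~\cite{Ding,McNulty}. For the theorem of Zhou and Bhatt, with its
explicit radius, the simplest earlier argument we know is still their
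own. It raises three questions:
(i) Can convergence be proved without $\mu$ and without the ensemble
argument;
(ii) how long may one have to wait to enter the ball;
and (iii) what does the radius mean?

In this paper we answer all three by bounding one sum of weights from
above and from below. This device is borrowed from the analysis of
multiplicative weights in learning theory~\cite{Littlestone,Freund}, and
passing from a contraction in the mean to a tail bound is standard in
drift analysis~\cite{Hajek}. A rescaled form of the same sum serves Dai
and Liu~\cite{DaiLiu} as a Lyapunov function for the mean-field WL
dynamics. Our observation is that at fixed $f$ its exact one-step average
gives the whole theorem. No result from these references is used in the
proofs.

We work in the setting of Ref.~\cite{ZhouBhatt}. There are $N$
macroscopic states with densities $\rho_i>0$ and initial guesses
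$\theta_i>0$, and $f>1$ is fixed. The histogram $h_i(t)$ counts the
visits to state $i$ among the first $t$ records, so that
$\sum_i h_i(t)=t$. The random walk is assumed to equilibrate between
records. This means that, given the first $t$ records, the next one falls
on state $i$ with probability
\begin{equation}
\label{prob}
p_i(t)=\frac{p_i(0)f^{-h_i(t)}}{Z(t)},\quad
Z(t)=\sum_{k=1}^N p_k(0)f^{-h_k(t)},
\end{equation}
where $p_i(0)\propto\rho_i/\theta_i$ is normalized so that $Z(0)=1$. We
write $\mathbf{E}_t$ for the average over this next record and
$\mathbf{E}$ for the average over all records. We also put
\[
c=1-f^{-1},\qquad m=\min_i p_i(0).
\]
Let $u=(1/N,\dots,1/N)$ and let $\|\cdot\|$ be the Euclidean norm. The
ball $B_\epsilon$ of Zhou and Bhatt consists of the distributions $p$
with
\[
\|p-u\|^2<R^2+\epsilon,\qquad R^2=N^{-1}(c^{-1}\ln f-1).
\]
Since $\|p-u\|^2=\|p\|^2-1/N$, a distribution lies outside $B_\epsilon$
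exactly when
\begin{equation}
\label{outside}
c\|p\|^2\geq N^{-1}\ln f+c\epsilon .
\end{equation}

We now prove convergence. Whatever the records are, some state has
received at most $t/N$ of the first $t$. Its term alone gives
\begin{equation}
\label{floor}
Z(t)\geq m f^{-t/N}.
\end{equation}
On the other hand, a visit to state $k$ removes the fraction $cp_k(t)$ of
$Z(t)$, and it occurs with probability $p_k(t)$. On average the fraction
$c\|p(t)\|^2$ is removed. If $p(t)\notin B_\epsilon$, then
Eq.~(\ref{outside}) and the inequality $1-x<e^{-x}$ for $x>0$ give
\begin{equation}
\label{decay}
\frac{\mathbf{E}_t\{Z(t+1)\}}{Z(t)}=1-c\|p(t)\|^2
<f^{-1/N}e^{-c\epsilon}.
\end{equation}
Let $T\leq\infty$ be the first time at which $p(t)\in B_\epsilon$, and
let $z_t=\mathbf{E}\{Z(t)\mathbf{1}_{T\geq t}\}$. The event $T\geq t+1$
is decided by the first $t$ records, and it implies both $T\geq t$ and
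$p(t)\notin B_\epsilon$. Hence $z_{t+1}\leq f^{-1/N}e^{-c\epsilon}z_t$
by Eq.~(\ref{decay}). With $z_0=1$ and Eq.~(\ref{floor}), this yields
\[
m f^{-t/N}\,\mathbf{P}\{T\geq t\}\leq z_t
\leq f^{-t/N}e^{-c\epsilon t}.
\]
The factor $f^{-t/N}$ cancels, so for $\epsilon>0$ the time $T$ is finite
with probability one. The same holds from any later time $s$ onward,
because the rest of the run obeys Eq.~(\ref{prob}) with $p(s)$ in place
of $p(0)$. We have proved:

\begin{theorem}
\label{t1}
For every $f>1$, every $\epsilon>0$ and every initial guess,
\[
\mathbf{P}\{T\geq t\}\leq m^{-1}e^{-(1-f^{-1})\epsilon t},
\qquad t=0,1,2,\dots
\]
With probability one, $p(t)$ enters $B_\epsilon$, and returns to it after
every exit.
\end{theorem}

This is the convergence statement of Ref.~\cite{ZhouBhatt}, now with a
rate. We did not need the drift inequalities stated there as Theorem~1
and Corollary~2, but they also follow from Eq.~(\ref{decay}), which is
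valid for $\epsilon$ of either sign. They concern
$\mu(t)=\sum_i\ln[Np_i(t)]$. By Eq.~(\ref{prob}),
\begin{equation}
\label{mu}
\mu(t)=\mu(0)-N\ln[f^{t/N}Z(t)].
\end{equation}
By Jensen's inequality, the mean increment of $\mu$ is therefore at least
$-N\ln[f^{1/N}\mathbf{E}_t\{Z(t+1)\}/Z(t)]$, and Eq.~(\ref{decay}) gives:

\begin{corollary}
\label{c2}
For any real $\epsilon$, if $\|p(t)-u\|^2\geq R^2+\epsilon$, then
\[
\mathbf{E}_t\{\mu(t+1)-\mu(t)\}>N(1-f^{-1})\epsilon .
\]
Consequently, for an ensemble that lies outside $B_\epsilon$ at time $t$
and has a finite average $\langle\mu(t)\rangle$, one has
$\langle\mu(t+1)\rangle>\langle\mu(t)\rangle+N(1-f^{-1})\epsilon$.
\end{corollary}

Equation~(\ref{mu}) shows how the two proofs are related. The earlier one
derives the update rule of the normalized vector $p(t)$, computes the
increment of $\mu$, and estimates its mean. That part is already short,
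but it does not yet give convergence. One must then propagate an ensemble
on the simplex, use the upper bound on $\mu$ to conclude by contradiction
that some part of the ensemble enters the ball, remove that part, and
repeat. To see that the removed parts exhaust the ensemble takes one more
step, for instance Foster's criterion~\cite{Foster}. All of this is
replaced by Eqs.~(\ref{floor}) and (\ref{decay}) and an induction on
finite sums. The replacement works because $Z$ is linear in the weights,
which makes its average exact, and positive, which lets us simply discard
the runs that have already entered the ball.

The proof can be retold as a search with imperfect
detection~\cite{Stone}, and this explains the radius. Hide a coin in
state $i$ with probability $p_i(0)$, and let each visit to its hiding
place uncover it with probability $c$. Given the visits, $Z(t)$ is the
probability that the coin is still hidden. If it is, Bayes' rule says
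that its location has the distribution $p(t)$. The coin and the next
visit are then independent draws from $p(t)$, so the coin is found at the
rate $c\|p(t)\|^2$. But any search neglects some state, and by
Eq.~(\ref{floor}) none can sustain a rate above $N^{-1}\ln f$. The radius
$R$ is the distance from $u$ at which these two rates are equal.

We next turn to the growth of the histogram, which is not needed for the
results above. Zhou and Bhatt estimated from $R$ that the error in the
density of states is of order $\sqrt{\ln f}$, and that the histogram
rises uniformly with fluctuations of order $1/\sqrt{\ln f}$. The latter
scaling has been observed numerically~\cite{Lee}. Returns to $B_\epsilon$
do not by themselves prove such estimates at a given time. Indeed, for
fixed $f$ and large $N$, the ball contains distributions with a vanishing
component. However, the average used in Eq.~(\ref{decay}) also controls
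each component. After a visit to state $k$,
\[
\frac{1}{p_i(t+1)}=\frac{[1+(f-1)\delta_{ik}]\,[1-cp_k(t)]}{p_i(t)}.
\]
Averaging over $k$, and using $\|p\|^2\geq1/N$ and $f-1=cf$, we find
\begin{align*}
\mathbf{E}_t\Big\{\frac{1}{p_i(t+1)}\Big\}
&=\frac{1-c\|p(t)\|^2}{p_i(t)}+cf\,[1-cp_i(t)]\\
&\leq\frac{1-c/N}{p_i(t)}+cf .
\end{align*}
This linear recursion has the fixed point $Nf$, so iteration gives
\begin{equation}
\label{recip}
\mathbf{E}\Big\{\frac{1}{Np_i(t)}\Big\}\leq f+\eta(t),\qquad
\eta(t)=\frac{e^{-ct/N}}{Nm}.
\end{equation}
The estimated density of states is
$\rho_i'(t)\propto\theta_if^{h_i(t)}$. Fix its free normalization so that
the ratios $y_i=\rho_i/\rho'_i(t)$ average to $1$ over $i$. Then
$y_i=Np_i(t)$. The inequality $x^2\leq2\cosh x-2$ gives
$\ln^2y_i\leq y_i+y_i^{-1}-2$, and hence by Eq.~(\ref{recip}),
\begin{equation}
\label{error}
\mathbf{E}\Big\{\frac1N\sum_{i=1}^N\ln^2\frac{\rho_i}{\rho'_i(t)}\Big\}
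\leq f-1+\eta(t).
\end{equation}
Now write $h_i(t)=t/N+b_i+r_i(t)$, where $b_i$ is
$\log_f(\rho_i/\theta_i)$ minus its average over $i$. By
Eq.~(\ref{prob}), $-r_i(t)\ln f$ equals $\ln y_i$ minus its average over
$i$. Subtracting the average cannot increase a sum of squares, so
\begin{equation}
\label{hist}
\mathbf{E}\Big\{\frac1N\sum_{i=1}^N r_i^2(t)\Big\}
\leq\frac{f-1+\eta(t)}{\ln^2 f}.
\end{equation}
The term $\eta(t)$ accounts for the initial accumulation of the
histogram. Once it has decayed, Eqs.~(\ref{error}) and (\ref{hist}) give
the two predicted scalings as upper bounds, since $f-1\sim\ln f$ as
$f\to1$. Equation~(\ref{hist}) also shows that
$\sum_{t\geq1}r_i^2(t)/t^2$ has a finite mean, so $h_i(t)/t\to1/N$ with
probability one. Convergence of the visit frequencies is
known~\cite{JacobRyder} (see also Ref.~\cite{McNulty}), and we include it
for the brevity of this derivation.

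Like the theorem of Zhou and Bhatt, all of these results assume
Eq.~(\ref{prob}). If successive records are correlated, the lower bound
(\ref{floor}) remains true, but the next record is no longer drawn from
$p(t)$ and Eq.~(\ref{decay}) can fail. That case is treated, under
additional assumptions on the random walk, in
Refs.~\cite{JacobRyder,Fort,DaiLiu}.

In summary, the convergence of the WL algorithm with fixed $f$ and
uncorrelated records can be read off from its normalization constant.
(i) This constant never falls below $mf^{-t/N}$, yet outside $B_\epsilon$
it decays faster on average, so the simulation cannot stay outside.
(ii) The probability of avoiding $B_\epsilon$ for the first $t$ records
is at most $e^{-c\epsilon t}/m$.
(iii) The radius of Zhou and Bhatt is where the mean fraction of weight
removed by one record equals $N^{-1}\ln f$.

\end{document}
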